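# How Much of the Mistake–Query Trade-Off Can One Selective Sampler Generate?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Any online selective sampler can be made to query less, at the cost of more mistakes, by hiding part of the stream from it. Hanneke and Yang (2021) showed that such *trivial modifications* of the CAL algorithm nearly trace out the distribution-free trade-off between mistakes and queries, but not the trade-off for a fixed distribution. We ask whether some other algorithm could take the place of CAL. For every VC class, we give one algorithm whose trivial modifications come within a factor $\tilde O(T^{\gamma})$ of the entire optimal curve, for every distribution and horizon $T$, where $\gamma=(3-\sqrt5)/2$. This exponent cannot be improved. With $k$ algorithms and a known horizon, the optimal exponent is $1/(k+2)$. We then show that these polynomial gaps are fragile. Against guarantees that survive the deletion of a $\delta$ fraction of the distribution, one algorithm is optimal along the whole curve up to a factor $\tilde O(d/\delta)$, where $d$ is the VC dimension. This factor is also tight up to logarithms.

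## 1 Introduction

A system that classifies a stream of instances, and pays for each label it inspects, has to balance its number of *mistakes* against its number of *queries*. The right balance depends on the price of a label, which may not be known when the system is designed. It would be convenient to design one querying strategy, and later adapt it to the budget simply by switching it off on some rounds.

Hanneke and Yang (2021) call this operation a *trivial modification*. They prove that trivial modifications of the disagreement-based algorithm CAL are nearly optimal in the worst case over distributions. They also construct a distribution under which another algorithm polynomially outperforms every trivial modification of CAL.

That example admits two readings. CAL might just be the wrong algorithm to modify, or different budgets might call for different strategies. In this work we determine which is the case. Different budgets do call for different strategies, and we find the exact polynomial cost of ignoring this. However, the effect depends on small parts of the distribution being present. It disappears once guarantees must tolerate the removal of, say, one percent of the probability mass.

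### 1.1 Definitions

Let $\mathcal H$ be a class of measurable functions $\mathcal X\to\{-1,1\}$ with VC dimension $1\le d<\infty$, satisfying the usual measurability conditions. The points $X_1,X_2,\ldots$ are iid from a distribution $\mathcal P$, and $Y_t=f^\star(X_t)$ for a target $f^\star\in\mathcal H$. In round $t$, a possibly randomized algorithm $\mathcal A$ sees $X_t$, predicts $\hat Y_t$, and may query $Y_t$. It learns only the labels it queries. We write $\mathcal M_T(\mathcal A;\mathcal P)$ and $\mathcal Q_T(\mathcal A;\mathcal P)$ for its expected numbers of mistakes and queries in $T$ rounds, each maximized over $f^\star$.

A *trivial modification* of a *base* algorithm $\mathcal B$ is specified by a deterministic set $\mathcal I\subseteq\mathbb N$. In round $t$ it behaves as $\mathcal B$ would if the only earlier rounds were those in $\mathcal I$, except that it never queries when $t\notin\mathcal I$. The family of these algorithms is denoted $\mathbb{TM}(\mathcal B)$.

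A pair $(M,Q)$ is *feasible* at $(\mathcal P,T)$ if some algorithm $\mathcal A$, which may depend on $\mathcal P$ and $T$, has $\mathcal M_T(\mathcal A;\mathcal P)\le M$ and $\mathcal Q_T(\mathcal A;\mathcal P)\le Q$.

**Definition 1.** *The* price *of bases $\mathcal B_1,\ldots,\mathcal B_k$ at $(\mathcal P,T)$ is the infimum of those $K$ such that, for every feasible $(M,Q)$, some $\mathcal A'\in\bigcup_i\mathbb{TM}(\mathcal B_i)$ has $\mathcal M_T(\mathcal A';\mathcal P)\le K(M+1)$ and $\mathcal Q_T(\mathcal A';\mathcal P)\le K(Q+1)$.*

**Definition 2.** *For $\delta\in(0,1/2]$, a pair $(M,Q)$ is $\delta$-*stable *at $(\mathcal P,T)$ if it is feasible at $(\mathcal P(\cdot\mid S),T)$ for every measurable $S$ with $\mathcal P(S)\ge1-\delta$.*

The algorithm witnessing stability is allowed to know $S$.

We write $\Delta_{\mathcal P}(h,h')=\mathcal P(x:h(x)\ne h'(x))$ and $\log x=\max\{\ln x,1\}$. The symbols $\lesssim$ and $\gtrsim$ hide only numerical constants.

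### 1.2 Related Work

**Online Selective Sampling.** The closest work is that of Hanneke and Yang (2021). In our terms, their Proposition 5 shows that CAL (Cohn, Atlas, and Ladner, 1994) can have price $\tilde\Omega(T^{1/17})$. Their general algorithm, PickySplitting, knows $\mathcal P$ and moves along the trade-off by changing its batch sizes. Cui, Mignacco, and Mori (2026) study query schedules for particular linear update rules. We know of no earlier lower bound on the price of an arbitrary base. The only upper bound we know of is the immediate $O(d\sqrt T)$, obtained by running the supervised learner of Haussler, Littlestone, and Warmuth (1994) for $\sqrt T$ rounds.

**Splitting and Unlabeled Data.** Dasgupta (2005) introduced the *splitting* method and showed that additional unlabeled data can reduce label complexity. We use his score for a point, and his lower-bound device of answering each query with the label that preserves the most pairs of classifiers. Tosh and Dasgupta (2017) use a weighted score and search for the splitting index by repeated halving. Sabato and Hess (2018) compare pools with streams. Our tree example is a variant of the constructions of Hanneke (2014) and Hanneke and Yang (2021), in which the informative points are rare.

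**Competitive and Robust Active Learning.** Price and Zhou (2023) give an agnostic learner that is competitive with the optimal one, assuming a known marginal and the ability to query any point. They use multiplicative weights, and their analysis features an adversary that neutralizes informative points by corrupting labels. This is the nearest precedent for our deletion argument. Our algorithm also borrows weight halving from Littlestone and Warmuth (1994), and a geometrically falling threshold from greedy submodular maximization (Badanidiyuru and Vondrák, 2014).

### 1.3 Summary of Main Results

- The best price of a single base is $T^{(3-\sqrt5)/2}\approx T^{0.382}$, up to factors of $d$ and $\log T$ (Theorem 6).
- The best price of $k$ bases that know the horizon is $T^{1/(k+2)}$, up to such factors (Theorem 7).
- The trivial modifications of one parameter-free algorithm match every $\delta$-stable pair, up to a factor $O((d/\delta)\log^2T)$ in queries, and a constant factor and additive $O(d\log^2T)$ in mistakes (Theorem 10). CAL has no such property (Proposition 9).
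- No base improves on the factor $d/\delta$ by more than logarithms (Theorem 13).

None of our bases depends on $\mathcal P$, whereas the lower bounds allow bases designed for $\mathcal P$.

## 2 A General Base Algorithm

All of our upper bounds come from one algorithm. For a finitely supported distribution $w$ on $\mathcal H^2$, define the splitting score
$$u_w(x)=1-\max_{y}\,w\{(h,h'):h(x)=h'(x)=y\}.$$
Whatever the label of $x$, it contradicts a member of at least a $u_w(x)$ fraction of the pairs.

The algorithm is specified by a *patience* sequence $\sigma_1,\sigma_2,\ldots\ge1$. Put
$$\varepsilon_j=2^{-j},\qquad \eta_j=\frac{\varepsilon_j}{32\sigma_j},\qquad \kappa(n)=8d\ln(2en/d)+4\ln(8n),$$
and let $n_j$ be the least integer $n\ge d$ with $\eta_jn\ge4\kappa(n)$. Since $\kappa(n)\le16d\ln(2en/d)$, we have $n_j\lesssim(d/\eta_j)\log(1/\eta_j)$.

> **Algorithm: PacedSplitting**
>
> 0. Let $\hat h_0$ be any member of $\mathcal H$.
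> 1. For each phase $j=1,2,\ldots$, perform Steps 2–5, predicting with $\hat h_{j-1}$ throughout.
> 2. Observe $n_j$ points without querying. Let $V\subseteq\mathcal H$ contain one classifier for each labeling of them realized by $\mathcal H$.
> 3. Let $E$ be the set of pairs in $V^2$ that disagree on at least $3\varepsilon_jn_j$ of these points. Give each pair in $E$ weight $1$, and set $\theta=|E|$.
> 4. For each of the next $n_j$ points $X_t$, with $W$ the current total weight and $w$ the normalized weights:
>    - If $E\neq\emptyset$ and $Wu_w(X_t)\ge\theta$, query $Y_t$ and halve the weight of every pair with a member that errs on $(X_t,Y_t)$.
>    - In either case, replace $\theta$ by $(1-\eta_j)\theta$.
> 5. Let $\hat h_j\in V$ have the fewest errors on the points queried in this phase.

The threshold $\theta$ falls at a fixed pace. When informative points arrive often enough, $W$ keeps up with it and the algorithm remains selective. Otherwise $W/\theta$ grows, and less informative points are accepted. Greater patience means a slower pace. The following definition captures how large $W/\theta$ needs to become.

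**Definition 3.** *A number $\lambda\ge1$ is* admissible *for $(\mathcal P,\varepsilon,\sigma)$ if*
$$\mathbb E_{X\sim\mathcal P}\big[u_w(X)\,\mathbb 1[u_w(X)\ge1/\lambda]\big]\ge\frac{\varepsilon}{8\sigma}$$
*for every finitely supported $w$ all of whose pairs satisfy $\Delta_{\mathcal P}(h,h')\ge\varepsilon$.*

The next two lemmas are proved in Appendix A.

**Lemma 4.** *For every $\mathcal P$ and $f^\star$, $\mathbb E[\Delta_{\mathcal P}(\hat h_j,f^\star)]\le9\varepsilon_j$. If $\lambda_j$ is admissible for $(\mathcal P,\varepsilon_j,\sigma_j)$, the expected number of queries in phase $j$ is $\lesssim\lambda_jd\log(\sigma_j/\varepsilon_j)$.*

**Lemma 5.** *For $\varepsilon\in(0,1]$ and $\sigma\ge1$, the following are admissible for $(\mathcal P,\varepsilon,\sigma)$:*

*(a) $2/\varepsilon$;*

*(b) $16(Q+1)$, if $(M,Q)$ is feasible at $(\mathcal P,T)$ and $16M<\min\{\sigma,\varepsilon T\}$;*

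*(c) $16(Q+1)\max\{1,1/(\sigma\delta)\}$, if $(M,Q)$ is $\delta$-stable at $(\mathcal P,T)$ and $16M<\varepsilon T$.*

In (b) the patience must grow with the competitor's number of mistakes, while in (c) it need not. This difference accounts for the contrast between the next two sections.

Let $\mathcal B^{J}$ be the trivial modification of PacedSplitting that keeps only the rounds of its first $J\ge0$ phases. Phase $j$ has $2n_j$ rounds, each with mistake probability at most $18\varepsilon_j$, and $\hat h_J$ is used after the last phase. So whenever $2^J\le T$ and $\sigma_1,\ldots,\sigma_J\le T$,
$$\mathcal M_T(\mathcal B^J;\mathcal P)\lesssim T2^{-J}+d\log(T)\sum_{j\le J}\sigma_j,\qquad \mathcal Q_T(\mathcal B^J;\mathcal P)\lesssim d\log(T)\sum_{j\le J}\lambda_j.\tag{1}$$

## 3 Distribution-Dependent Analysis: The Price of One Algorithm

We first consider a base that, like CAL, is chosen without reference to the horizon. Let $s=(\sqrt5-1)/2$ and $\gamma=(3-\sqrt5)/2$, so that
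$$\gamma=1-s=s^2=\frac{s}{1+s}=\frac1{2+s}.$$

**Theorem 6.** *(i) For every $\mathcal H$, $\mathcal P$ and $T$,* PacedSplitting *with $\sigma_j=2^{sj}$ has price $\lesssim dT^\gamma\log T$.*

*(ii) There are a class with $d=1$ and a distribution $\mathcal P$ under which every base has price $\gtrsim T^\gamma/\log^3T$ for infinitely many $T$.*

Knowing the horizon lowers the exponent to $1/3$, and each additional base lowers it further.

**Theorem 7.** *Let $1\le k\le\log_2(T)-2$.*

*(i) For every $\mathcal H$ there are $k$ bases, depending only on $\mathcal H$, $T$ and $k$, whose price is $\lesssim dT^{1/(k+2)}\log^2T$ for every $\mathcal P$.*

*(ii) There are a class with $d=1$ and a distribution $\mathcal P$ such that any $k$ bases have price $\gtrsim T^{1/(k+2)}/\log^3T$ at $(\mathcal P,T)$.*

Thus, for fixed $d$, guaranteeing a polylogarithmic price takes $\Theta(\log T/\log\log T)$ different strategies. Both theorems are proved in Appendix B.

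### 3.1 An Example: Waiting or Searching

The lower bounds use forests of complete binary trees. The instances are the nodes. Each classifier is positive on one root-to-leaf path and negative elsewhere. Two nodes are either never both positive, or the positivity of one implies that of the other, so $d=1$.

An *$(N,\sigma)$-tree* has $N=2^b$ leaves, each with some mass $\varepsilon$, and its internal nodes each have mass $\varepsilon/\sigma$, where $b,\sigma\ge1$. If its total mass is $\mu$, then $\mu/(2N)\le\varepsilon\le\mu/N$.

Consider algorithms that predict $1$ only on nodes known to be positive. They err only in the target's tree. Each tree can be treated in one of three ways.

- **Ignore** it. This costs no queries and at most $(b+1)\varepsilon T$ expected mistakes.
- **Exhaust** it, by querying each node when it first appears. This costs at most $2N$ queries and $b+1$ mistakes.
- **Descend** it. Wait for the root and query it. If it is positive, repeatedly wait for the left child of the current node, query it, and move to whichever child is positive. This costs $b+1$ queries in the target's tree and one in any other. It lasts at most $(b+1)\sigma/\varepsilon$ rounds in expectation, each with mistake probability at most $(b+1)\varepsilon$. It therefore costs at most $(b+1)^2\sigma$ expected mistakes.

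Every base must, in effect, commit to one of these.

**Lemma 8.** *For each base $\mathcal B$ and each $(N,\sigma)$-tree in the forest, one can designate $\mathcal B$ as either* slow *or* fast *on the tree, so that for all $T$ and all $\mathcal A'\in\mathbb{TM}(\mathcal B)$:*

- *if $\mathcal B$ is slow, then $\mathcal M_T(\mathcal A';\mathcal P)\ge\min\{\varepsilon T/4,\ \sigma/(16b)\}$;*
- *if $\mathcal B$ is fast, then $\mathcal M_T(\mathcal A';\mathcal P)\ge\varepsilon T/4$ or $\mathcal Q_T(\mathcal A';\mathcal P)\ge N/32$.*

Roughly speaking, a slow base loses a factor $\sigma$ at horizon $N\sigma$, and a fast base loses a factor $N$ at horizon $N^2\sigma$. The two exponents coincide when $\sigma=N^s$, which is where the golden ratio enters.

## 4 Stable Analysis: One Algorithm Suffices

Descending a tree relies on the internal nodes, which carry at most a $1/\sigma$ fraction of its mass. We now show that every large gap has an explanation of this kind. The proofs are in Appendix C. First, we note that stability does not rescue CAL.

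**Proposition 9.** *There is a class with $d=1$ such that, for every $T\ge4$, there is a $\mathcal P$ for which $(1,1)$ is $\frac12$-stable, while every $\mathcal A'\in\mathbb{TM}(\mathrm{CAL})$ has $\max\{\mathcal M_T(\mathcal A';\mathcal P),\mathcal Q_T(\mathcal A';\mathcal P)\}\ge\sqrt T/4$.*

With a different base, the whole stable trade-off is generated by choosing a stopping time. The principal case of the following theorem is $\sigma=1$.

**Theorem 10.** *Let $\mathcal B$ be* PacedSplitting *with constant patience $\sigma$. For every $T\ge\sigma$ and $M\ge0$ there is $\mathcal A'\in\mathbb{TM}(\mathcal B)$ such that, for every $\mathcal P$,*
$$\mathcal M_T(\mathcal A';\mathcal P)\lesssim M+\sigma d\log^2T,$$
*and, for all $Q$ and $\delta$ such that $(M,Q)$ is $\delta$-stable at $(\mathcal P,T)$,*
$$\mathcal Q_T(\mathcal A';\mathcal P)\lesssim\Big(1+\frac1{\sigma\delta}\Big)\,d\,(Q+1)\log^2T.$$

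The number of phases kept depends only on $T/(M+1)$. In particular, $\mathcal A'$ needs no knowledge of $\mathcal P$, $Q$ or $\delta$.

### 4.1 Consequences

Theorem 10 compares performance under $\mathcal P$ with the optimum under the worst nearby distribution, which can be much larger than the optimum under $\mathcal P$. For families with bounded density, the same family can usually be placed on both sides of the comparison.

Fix a distribution $\nu$ and let $\mathcal F_\beta=\{\mathcal P:\mathrm d\mathcal P/\mathrm d\nu\le e^\beta\}$ for $\beta\ge0$. Fix $T$ and $M\ge Cd\log T$, with $C$ large enough that supervised learning always makes $(M,T)$ feasible. Let $q(\beta)$ be the infimum of those $Q$ for which $(M,Q)$ is feasible at $(\mathcal P,T)$ for all $\mathcal P\in\mathcal F_\beta$. This is at most the minimax number of queries over $\mathcal F_\beta$ subject to $M$ mistakes.

**Corollary 11.** *Let $\mathcal A'$ be as in Theorem 10 with $\sigma=1$, and let $\alpha\in(0,1]$. For all $\beta\in[0,\infty)$ outside a set of Lebesgue measure at most $\alpha$,*
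$$\sup_{\mathcal P\in\mathcal F_\beta}\mathcal Q_T(\mathcal A';\mathcal P)\lesssim\frac d\alpha\,(q(\beta)+1)\log^3T.$$

The distribution-dependent setting is the endpoint $\beta=0$, so the behavior found in Section 3 is exceptional along this scale. The same reasoning limits the value of unlabeled data in pool-based learning.

**Corollary 12.** *Let $\epsilon\in(0,1)$. Suppose that for every $S$ with $\mathcal P(S)\ge1-\delta$, some learner with an infinite iid pool from $\mathcal P(\cdot\mid S)$ has, for every target, expected error at most $\epsilon$ under $\mathcal P(\cdot\mid S)$ and makes at most $Q$ queries in expectation. Then* PacedSplitting *with patience $1$ reaches expected error $\lesssim\epsilon$ under $\mathcal P$ after $\lesssim(d/\epsilon)\log(1/\epsilon)$ rounds and $\lesssim(d/\delta)(Q+1)\log^2(1/\epsilon)$ expected queries.*

### 4.2 The Factor $d/\delta$ Is Necessary

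For $1\le\sigma\le1/\delta$, Theorem 10 loses a factor $\sigma$ in mistakes and a factor $d/(\sigma\delta)$ in queries, up to logarithms. Their product cannot be reduced.

**Theorem 13.** *There is a numerical constant $C$ with the following property. Let $\delta\le1/32$, let $D\ge C\log(1/\delta)$ be an integer, and let $1\le K\le D/\delta$ and $T=\lceil(D/\delta)^{10}\rceil$. There are a class with $d\le D$ and a distribution $\mathcal P$ for which the following holds. If a base has, for every $\delta$-stable $(M,Q)$, a trivial modification with at most $K(M+D)$ expected mistakes and at most $L(Q+1)$ expected queries, then*
$$KL\gtrsim\frac{D}{\delta\log^3T}.$$

## 5 Conclusions

Under a fixed distribution, no single strategy need generate the optimal trade-off, and Theorems 6 and 7 give the exact exponents of the loss. Under stability, one strategy and a stopping time are enough.

Several questions remain. We have not determined the exponent for $k\ge2$ bases that do not know the horizon. The additive $d\log^2T$ in Theorem 10 exceeds the $d\log T$ mistakes of CAL, and may be improvable. Finally, PacedSplitting enumerates labelings, and an oracle-efficient version would be of interest.

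## References

A. Badanidiyuru and J. Vondrák. Fast algorithms for maximizing submodular functions. In *SODA*, 2014.

S. Boucheron, O. Bousquet, and G. Lugosi. Theory of classification: A survey of some recent advances. *ESAIM: Probability and Statistics*, 9:323–375, 2005.

D. Cohn, L. Atlas, and R. Ladner. Improving generalization with active learning. *Machine Learning*, 15(2):201–221, 1994.

H. Cui, F. Mignacco, and F. Mori. Towards optimal selection schedules for online active learning. arXiv:2610.23477, 2026.

S. Dasgupta. Coarse sample complexity bounds for active learning. In *NIPS*, 2005.

S. Hanneke. Theory of disagreement-based active learning. *Foundations and Trends in Machine Learning*, 7(2–3):131–309, 2014.

S. Hanneke and L. Yang. Toward a general theory of online selective sampling: Trading off mistakes and queries. In *AISTATS*, 2021.

D. Haussler, N. Littlestone, and M. Warmuth. Predicting $\{0,1\}$-functions on randomly drawn points. *Information and Computation*, 115:248–292, 1994.

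N. Littlestone and M. Warmuth. The weighted majority algorithm. *Information and Computation*, 108(2):212–261, 1994.

E. Price and Y. Zhou. A competitive algorithm for agnostic active learning. In *NeurIPS*, 2023.

S. Sabato and T. Hess. Interactive algorithms: Pool, stream and precognitive stream. *Journal of Machine Learning Research*, 18(229):1–39, 2018.

C. Tosh and S. Dasgupta. Diameter-based active learning. In *ICML*, 2017.

V. Vapnik and A. Chervonenkis. *Theory of Pattern Recognition*. Nauka, Moscow, 1974.

## A Proofs for the Base Algorithm

We use the relative deviation bounds of Vapnik and Chervonenkis (1974); see Boucheron, Bousquet, and Lugosi (2005, Theorem 5.1). For a family of sets with growth function $\Pi$, with probability at least $1-\zeta$, the empirical measure $\mathcal P_n$ of $n$ iid points satisfies
$$|\mathcal P(A)-\mathcal P_n(A)|\le\sqrt{\xi\max\{\mathcal P(A),\mathcal P_n(A)\}},\qquad \xi=\frac4n\Big(\ln\Pi(2n)+\ln\frac8\zeta\Big),$$
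for all $A$ in the family. In particular, each of $\mathcal P(A)$ and $\mathcal P_n(A)$ is at most twice the other plus $\xi$.

*Proof of Lemma 4.* We drop the subscript $j$ and write $\kappa=\kappa(n)$. The definition of $n$ gives $\kappa/n\le\varepsilon$ and $6/\varepsilon\le n\le e^{\kappa/4}$. Sauer's lemma gives $|E|\le e^{\kappa/4}$.

Apply the deviation bound to the points of Step 2 and the sets $\{h\ne h'\}$ with $h,h'\in\mathcal H$. Taking $\zeta=1/n$ and using $\Pi(2n)\le(2en/d)^{2d}$, we get $\xi\le\kappa/n$. So with probability at least $1-1/n$:

- pairs in $E$ have distance at least $\varepsilon$;
- pairs in $V^2\setminus E$ have distance at most $7\varepsilon$;
- the member $h^\circ\in V$ agreeing with $f^\star$ on those points has $\Delta_{\mathcal P}(h^\circ,f^\star)\le\kappa/n$.

Failure contributes at most $1/n$ to the expected error and $1$ to the expected number of queries. Condition on an outcome of Step 2 with these properties. If $E=\emptyset$ the conclusions are immediate, so assume otherwise.

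Let $W_i$ and $\theta_i=|E|(1-\eta)^i$ be the values after $i$ rounds of Step 4. Put $z_i=W_i/\theta_i$, so $z_0=1$. Let $\lambda$ be any admissible number.

**Claim 1:** $\mathbb E[z_i]\le3\lambda$ for all $i$.

Round $i$ queries exactly when $u_w(X)\ge1/z_{i-1}$, and a query removes weight at least $W_{i-1}u_w(X)/2$. If $z_{i-1}\ge\lambda$, admissibility shows that the expected weight removed is at least $W_{i-1}\varepsilon/(16\sigma)=2\eta W_{i-1}$. The conditional expectation of $z_i$ is then at most
$$\frac{1-2\eta}{1-\eta}\,z_{i-1}\le(1-\eta)z_{i-1}.$$
If $z_{i-1}<\lambda$, then $z_i\le z_{i-1}/(1-\eta)\le(1-\eta)z_{i-1}+3\eta\lambda$. Thus $\mathbb E[z_i]\le(1-\eta)\mathbb E[z_{i-1}]+3\eta\lambda$, and the claim follows by induction.

**Claim 2:** The expected number of queries is at most $2+6\eta n\lambda$.

Let $I_i$ indicate a query in round $i$. A query removes weight at least $\theta_{i-1}/2$, so $(1-\eta)z_i\le z_{i-1}-I_i/2$. Summing gives $\sum_iI_i\le2+2\eta\sum_iz_i$. Now apply Claim 1.

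**Claim 3:** With probability at least $1-2/n$, $\Delta_{\mathcal P}(\hat h,f^\star)\le8\varepsilon$.

The number of errors of $h^\circ$ on the $n$ points of Step 4 is binomial with mean at most $\kappa$. By a Chernoff bound it exceeds $2\kappa$ with probability at most $e^{-\kappa/3}\le1/n$. By Claim 1 with $\lambda=2/\varepsilon$ (Lemma 5(a)) and Markov's inequality,
$$\mathbb P(W_n\ge2^{-4\kappa})\le2^{4\kappa}|E|e^{-\eta n}\cdot\frac6\varepsilon\le e^{(4\ln2+1/2-4)\kappa}\le\frac1n.$$
Suppose neither event occurs. Then $h^\circ$, and hence $\hat h$, errs on at most $2\kappa$ queried points. If $(\hat h,h^\circ)$ were in $E$, its final weight would be at least $2^{-4\kappa}>W_n$. So $\Delta_{\mathcal P}(\hat h,h^\circ)\le7\varepsilon$, which proves the claim.

Altogether the expected error is at most $8\varepsilon+3/n\le9\varepsilon$. The query bound follows from Claim 2 and $\eta n\lesssim d\log(\sigma/\varepsilon)$. □

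The following coupling adapts the lower-bound argument of Dasgupta (2005).

**Lemma 14.** *Draw $(h,h')\sim w$. Run an algorithm with target $h$ and with target $h'$, using the same random bits and the same iid stream from $\mathcal P$. Let $G$ be the event that the runs make the same queries and receive the same answers in the first $n$ rounds.*

*(i) If the first run makes at most $1/(16\rho)$ queries in these rounds in expectation, then*
$$\mathbb P(G)\ge\tfrac12-n\,\mathbb E\big[u_w(X)\mathbb 1[u_w(X)>\rho]\big].$$

*(ii) In each round $t\le n+1$, the mistake probabilities of the two runs sum to at least $\mathbb E[\mathbb 1_G\,\Delta_{\mathcal P}(h,h')]$.*

*Proof.* Let $g(x)$ be a maximizing label in the definition of $u_w(x)$. Add a third run whose queries are answered by $g$, extending the algorithm arbitrarily to nonrealizable histories. This run is independent of $(h,h')$.

Let $q=\lfloor1/(4\rho)\rfloor$, and consider the first $q$ queries of the third run within $n$ rounds, or all of them if there are fewer. Given the stream and the random bits, the probability that $h$ or $h'$ differs from $g$ on one of these points is at most
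$$q\rho+\sum_{t\le n}u_w(X_t)\mathbb 1[u_w(X_t)>\rho].$$
By Markov's inequality, the first run makes more than $q$ queries in $n$ rounds with probability at most $1/4$. If neither event occurs, induction on $t$ shows that all three runs coincide through round $n$. This proves (i).

For (ii), the event that the two runs coincide before round $t$ contains $G$, and is independent of $X_t$ given $(h,h')$. On this event the runs make the same prediction, so one of them errs whenever $h(X_t)\ne h'(X_t)$. □

*Proof of Lemma 5.* Write $u=u_w(X)$. We have $u_w(x)\ge w\{h(x)\ne h'(x)\}$, so $\mathbb E[u]\ge\varepsilon$ for every $w$ in Definition 3. Hence $\mathbb E[u\mathbb 1[u\ge\varepsilon/2]]\ge\varepsilon/2$, proving (a).

For the other parts, let $\rho=1/(16(Q+1))$, and suppose some $w$ violates Definition 3 for the stated value $\lambda$. Since $\rho\ge1/\lambda$,
$$\mathbb E\big[u\mathbb 1[u>\rho]\big]<\frac{\varepsilon}{8\sigma}.\tag{2}$$

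For (b), apply Lemma 14 to an algorithm achieving $(M,Q)$, with $n=\min\{T,\lfloor\sigma/\varepsilon\rfloor\}$. By (2), $\mathbb P(G)\ge1/4$. Thus $2M\ge n\varepsilon/4\ge\min\{\varepsilon T,\sigma\}/8$, a contradiction.

For (c), note that $\lambda<2/\varepsilon$, since by (a) every number at least $2/\varepsilon$ is admissible. Let $S=\{x:u_w(x)\le\rho\}$ and $\mathcal P'=\mathcal P(\cdot\mid S)$. By (2),
$$1-\mathcal P(S)\le\frac{\varepsilon}{8\sigma\rho}<\frac1{4\sigma\lambda\rho}\le\delta.$$
So some algorithm achieves $(M,Q)$ under $\mathcal P'$.

Also by (2), the $w$-average of $\mathcal P(\{h\ne h'\}\setminus S)$ is at most $\varepsilon/8$. By Markov's inequality, $\Delta_{\mathcal P'}(h,h')\ge\varepsilon/2$ with probability at least $3/4$. Under $\mathcal P'$ we have $u\le\rho$ almost surely, so Lemma 14 with $n=T$ gives $\mathbb P(G)\ge1/2$. Both events hold together with probability at least $1/4$. Therefore $2M\ge\varepsilon T/8$, again a contradiction. □

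## B Proofs for the Distribution-Dependent Analysis

For $K\ge1$, let $J(K)$ be the largest positive integer $J$ with
$$2^J\le\frac{T}{16K(M+1)},$$
or $0$ if there is none. Then $T2^{-J(K)}\le32K(M+1)$, and $16M<\varepsilon_jT$ for $1\le j\le J(K)$.

*Proof of Theorem 6(i).* Let $(M,Q)$ be feasible. Put $K=T^\gamma$ and $J=J(K)$. Then $2^J\le T^s$, so $\sum_{j\le J}\sigma_j\lesssim T^{s^2}=K$. By (1), $\mathcal B^J$ makes $\lesssim K(M+1)+dK\log T$ mistakes.

In phases with $\sigma_j>16M$, take $\lambda_j=16(Q+1)$ by Lemma 5(b). In any other phase $j\le J$,
$$2^{(1+s)j}=\sigma_j2^j\le16M\cdot\frac{T}{16K(M+1)}\le T^s,$$
so $2^j\le T^{s/(1+s)}=K$. In these phases take $\lambda_j=2^{j+1}$ by Lemma 5(a). Then $\sum_j\lambda_j\lesssim K+(Q+1)\log T\lesssim K(Q+1)$, and (1) completes the proof. □

*Proof of Theorem 7(i).* Put $K=T^{1/(k+2)}$, and let the $i$th base have constant patience $K^i$, for $i=1,\ldots,k$. Given a feasible $(M,Q)$, keep $J=J(K)$ phases.

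If $16M<K^k$, use the least $i\ge1$ with $K^i>16M$. Then $K^i\le16K(M+1)$, and Lemma 5(b) applies in every phase kept. Otherwise use $i=1$. In this case $2^J\le T/K^{k+1}=K$, so Lemma 5(a) gives $\sum_j\lambda_j\lesssim K$. In both cases (1) gives the result. □

The lower bounds rest on a simple description of what trivial modifications can do.

**Lemma 15.** *Fix a base $\mathcal B$, a distribution $\mathcal P$, a prior on the target, and $r>0$. Let $n^*\ge0$ be least such that $\mathcal B$ errs in round $n^*+1$ with probability less than $r$, averaging over the prior, and let $n^*=\infty$ if there is no such round. Let $q^*$ be its expected number of queries in the first $n^*$ rounds. Then for all $T$ and $\mathcal A'\in\mathbb{TM}(\mathcal B)$:*

*(i) $\mathcal M_T(\mathcal A';\mathcal P)\ge r\min\{T,n^*\}$;*

*(ii) $\mathcal M_T(\mathcal A';\mathcal P)\ge rT$ or $\mathcal Q_T(\mathcal A';\mathcal P)\ge q^*$.*

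*Proof.* The set $\mathcal I$ is deterministic and the stream is iid. So the mistake probability of $\mathcal A'$ in round $t$ equals that of $\mathcal B$ in round $|\mathcal I\cap[1,t-1]|+1$. This is at least $r$ for $t\le n^*$. If $|\mathcal I\cap[1,T]|<n^*$, it is at least $r$ for all $t\le T$. Otherwise $\mathcal A'$ executes the first $n^*$ rounds of $\mathcal B$, with their queries. Finally, a maximum over targets is at least the average under the prior. □

*Proof of Lemma 8.* Apply Lemma 15 with $r=\varepsilon/4$ and the uniform prior on the paths of the tree. Call $\mathcal B$ slow if $n^*>\sigma/(4b\varepsilon)$, and fast otherwise. The slow case follows from part (i). By part (ii), it remains to show that a fast base has $q^*>N/32$.

Suppose not. Let $w$ be uniform on ordered pairs of paths ending in sibling leaves. Both marginals of $w$ equal the prior, and each pair has distance $2\varepsilon$. The score $u_w$ is at most $2/N$ at a leaf, at most $2^{-i}$ at an internal node of depth $i$, and zero outside the tree. So for $\rho=2/N$,
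$$\mathbb E[u_w\mathbb 1[u_w>\rho]]\le b\varepsilon/\sigma.$$
Since $q^*\le1/(16\rho)$, Lemma 14 with $n=n^*$ gives $\mathbb P(G)\ge1/4$. The average mistake probability in round $n^*+1$ is then at least $\frac12\cdot\frac14\cdot2\varepsilon=r$, contradicting the definition of $n^*$. □

*Proof of Theorem 6(ii).* Let $b_1=2$, $N_j=2^{b_j}$ and $b_{j+1}=4N_j$. Let the $j$th tree be an $(N_j,N_j^s)$-tree of mass $2^{-j}$. Fix $j$ and write $N,b,\sigma,\varepsilon$ for the parameters of this tree. Then:

- $\varepsilon\ge1/(2bN)$, because $b\ge2^j$;
- the earlier trees have at most $b$ nodes in total;
- a path in a later tree $l$ has mass at most $(b_l+1)2^{-b_l}\le2^{-2N}\le N^{-3}$.

In particular, ignoring all later trees costs at most one expected mistake when $T\le N^3$.

Suppose the base is slow on tree $j$, and take $T=\lceil N\sigma\rceil$. Exhausting trees $1,\ldots,j$ and ignoring the rest costs at most $b+1$ mistakes. By Lemma 8, every trivial modification makes at least $\sigma/(16b)$. Since $\sigma=(N\sigma)^{\gamma}$, the price is $\gtrsim T^\gamma/\log^2T$.

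Suppose the base is fast on tree $j$, and take $T=\lceil N^2\sigma\rceil$. Exhausting the earlier trees, descending tree $j$, and ignoring the rest shows that $((b+1)^2\sigma,\,2b+1)$ is feasible. Every trivial modification makes at least $N\sigma/(8b)$ mistakes or at least $N/32$ queries. Since $N=(N^2\sigma)^\gamma$, the price is $\gtrsim N/b^3\gtrsim T^\gamma/\log^3T$.

Each $j$ thus supplies a suitable horizon $T\ge N_j$. □

*Proof of Theorem 7(ii).* Let $K\ge2$ be the largest power of two not exceeding $T^{1/(k+2)}$, and let $\ell=\log_2T$. For $l=1,\ldots,k$, let tree $l$ be a $(K^l,K^{k+1-l})$-tree of mass $1/k$. Its depth is at most $\ell$, and its leaf mass $\varepsilon$ satisfies $\varepsilon T/4\ge K^{k+2-l}/(8\ell)$.

For $i\in\{0,\ldots,k\}$, exhaust the trees $l\le i$ and descend the others. This gives a feasible pair with $M+1\lesssim K^{k-i}\ell^2$ and $Q+1\lesssim K^i\ell$.

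Suppose the price is below $cK/\ell^3$ for a sufficiently small numerical constant $c$. Then for each $i$, some base has a trivial modification with
$$\mathcal M_T<\frac{K^{k+1-i}}{16\ell}\qquad\text{and}\qquad\mathcal Q_T<\frac{K^{i+1}}{32}.$$
By Lemma 8, this base is fast on every tree $l\le i$ and, if $i<k$, slow on tree $i+1$. No base meets these conditions for two different values of $i$. So $k+1$ bases are needed, a contradiction. □

## C Proofs for the Stable Analysis

*Proof of Proposition 9.* Let $\mathcal X$ consist of $[0,1]$ and one further point $z$. Let $\mathcal H$ consist of the classifiers with at most one positive point. Give $z$ mass $T^{-1/2}$ and spread the rest uniformly on $[0,1]$. Under any conditioning, predicting $-1$ on $[0,1]$ and querying $z$ once achieves $(1,1)$.

For a trivial modification of CAL, let $n=|\mathcal I\cap[1,T]|$. CAL queries whenever the consistent classifiers disagree. Under the all-negative target it therefore queries almost every point it is shown from $[0,1]$, so $\mathcal Q_T\ge n/2$.

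If $n\le\sqrt T/2$, then in each round, with probability at least $1/2$, the point $z$ has not occurred at an earlier index in $\mathcal I$. On this event the all-negative target and the target positive at $z$ yield the same prediction. One of them causes at least $\sqrt T/4$ expected mistakes. □

*Proof of Theorem 10.* Take $\mathcal A'=\mathcal B^J$ with $J=J(1)$, as defined in Appendix B. Lemma 5(c) applies in every phase kept, and $J\lesssim\log T$. Both bounds follow from (1). □

*Proof of Corollary 11.* Let $\tau=\alpha/(2\log(T+1))$ and $\delta=1-e^{-\tau}\in[\tau/2,1/2]$. The function $f(\beta)=\ln(q(\beta)+1)$ is nondecreasing, with values in $[0,\ln(T+1)]$. Hence
$$\int_0^\infty\big(f(\beta+\tau)-f(\beta)\big)\,\mathrm d\beta\le\tau\ln(T+1)\le\alpha.$$
Outside a set of measure at most $\alpha$, we therefore have $q(\beta+\tau)+1\le e(q(\beta)+1)$.

If $\mathcal P\in\mathcal F_\beta$ and $\mathcal P(S)\ge1-\delta$, then $\mathcal P(\cdot\mid S)\in\mathcal F_{\beta+\tau}$. So $(M,q(\beta+\tau)+1)$ is $\delta$-stable at $(\mathcal P,T)$, and Theorem 10 applies. □

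*Proof of Corollary 12.* We claim that $16(Q+1)/\delta$ is admissible for $(\mathcal P,\varepsilon_j,1)$ whenever $\varepsilon_j>16\epsilon$. Otherwise, take $w$, $\rho$ and $S$ as in the proof of Lemma 5(c). Almost surely every point of the pool has score at most $\rho$. The three-run coupling of Lemma 14 then shows that the pool-based learner returns the same classifier for $h$ and $h'$ with probability at least $1/2$. As before, this forces $2\epsilon\ge\varepsilon_j/8$, a contradiction.

Now run the phases with $\varepsilon_j>16\epsilon$, and apply Lemma 4 and the bound on $n_j$. □

*Proof of Theorem 13.* Put $R=D/\delta$ and $m=\lceil R^2\rceil$. For a numerical constant $C_1\ge1$ fixed below, let $p$ be the integer power of two satisfying
$$\frac{C_1K\delta\log R}{m}\le p<\frac{2C_1K\delta\log R}{m}.$$
Taking $C$ large in terms of $C_1$ makes $R$ as large as needed, and ensures that $R\le2^{D/100}$ and $R^{-3}\le p\le1/2$. In particular, $p2^D$ is a positive integer.

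The classifiers are indexed by $h\in\mathbb F_2^D$, so $d\le D$. There are two kinds of points.

- *Set points* are the subsets $A\subseteq\mathbb F_2^D$ of size $p2^D$. They share mass $1-16\delta$ uniformly, and $h(A)=1$ exactly when $h\in A$. These points put any two classifiers at distance at least $\frac12\cdot2p(1-p)\ge p/2$.
- *Test points* are triples $(a,b,v)\in[4D]\times[m]\times\mathbb F_2^D$. They share mass $16\delta$ uniformly, and $h(a,b,v)=1$ exactly when $g_a(h)=b$ and $\langle h,v\rangle=1$. The maps $g_a:\mathbb F_2^D\to[m]$ are chosen in Claim 1.

Call the test points with a given $(a,b)$ a *block* of *row* $a$. Each block has mass $4/(Rm)$. We say that $h$ *owns* the $4D$ blocks $(a,g_a(h))$.

**Claim 1:** The maps can be chosen so that, for every set $Z$ of at most $Dm$ blocks, fewer than $4m$ classifiers own $3D$ or more blocks in $Z$.

Choose all the values $g_a(h)$ independently and uniformly. For fixed $h$ and $Z$, the number of blocks of $Z$ owned by $h$ is a sum of $4D$ independent indicators, with total mean at most $D$. By Hoeffding's inequality it reaches $3D$ with probability at most $e^{-2D}$. These events are independent across $h$. A union bound over $Z$ and over sets of $4m$ classifiers bounds the failure probability by
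$$2^{4Dm}\big(2^De^{-2D}\big)^{4m}=(4/e^2)^{4Dm}<1.$$

**Claim 2:** The pair $(D,T)$ is $\delta$-stable, and so is some $(M_0,Q_0)$ with $M_0\lesssim R^5\log R$ and $Q_0\lesssim m\log R$.

The first pair is achieved by querying every label and predicting with the majority of the consistent classifiers.

For the second, fix $S$ with $\mathcal P(S)\ge1-\delta$. Call a block *damaged* if more than a quarter of it lies outside $S$. At most $1/16$ of the test points lie outside $S$, so at most $Dm$ blocks are damaged. Let $F$ consist of the zero vector and the classifiers owning at least $3D$ damaged blocks. By Claim 1, $|F|\le4m$.

The algorithm performs up to $\lceil16\ln T\rceil$ trials. In each, it picks a row uniformly at random. For each undamaged block of that row in turn, it waits for a point of the block and queries it. If the target is not in $F$, its own block in the row is undamaged with probability at least $1/4$. The point queried from that block is then positive with probability at least $1/4$. So for such a target, all the trials fail to find a positive label with probability at most $1/T$.

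A positive answer identifies an undamaged block owned by the target. The algorithm then queries $D$ points of this block, each time waiting for a $v$ outside the span of the preceding ones. A proper subspace contains at most half the vectors, so at least a quarter of the block is always suitable and in $S$. The answers determine the target.

If all trials fail, the algorithm predicts with any consistent member of $F$ (arbitrarily if none remains), and queries when the consistent members disagree. This takes at most $4m$ queries, and causes at most $4m$ mistakes if the target is in $F$.

In total there are $\lesssim m\log T$ queries. Each wait is for a set of mass at least $1/(Rm)$. Counting every round of waiting as a mistake, the expected number of mistakes is $\lesssim Rm^2\log T$. This proves the claim.

Now apply Lemma 15 to the given base, with the uniform prior and $r=p/8$. For large $R$, the quantity $rT\ge R^7/8$ exceeds both $2KD$ and $K(M_0+D)$. The two stable pairs therefore give, respectively,
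$$n^*\le\frac{16KD}{p}\le16R^5\qquad\text{and}\qquad L(Q_0+1)\ge q^*.\tag{3}$$

**Claim 3:** $q^*\gtrsim D/(p\log R)$.

Let $V_t$ be the set of classifiers consistent with the answers the base receives in its first $t$ rounds. Given its observations and random bits, the target is uniform on $V_t$. If $|V_t|\ge2$, the next prediction is wrong with conditional probability at least $p/4$, since pairwise distances are at least $p/2$. By the definition of $n^*$, it follows that $\mathbb P(|V_{n^*}|=1)>1/2$. Hence the potential $\max\{\log_2|V_t|,D/2\}$ falls by at least $D/4$ in expectation during the first $n^*$ rounds.

The potential can fall in round $t$ only if $|V_{t-1}|>2^{D/2}$ and a query is made. Its expected fall, given the past and $X_t$, is then at most $H(\phi)$. Here $H$ is the binary entropy and $\phi$ is the fraction of $V_{t-1}$ that is positive at $X_t$.

A random test point has $\mathbb E[\phi]\le1/m$, so $\mathbb E[H(\phi)]\le H(1/m)$ by concavity.

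A random set point has $\mathbb E[\phi]=p$. The membership indicators of distinct classifiers are negatively correlated, so $\mathrm{Var}(\phi)\le1/|V_{t-1}|$, and $\mathbb E|\phi-p|\le2^{-D/4}\le R^{-25}$. Concavity also gives $H(\phi)\le H(p)+3|\phi-p|\log_2R$.

Summing over rounds,
$$\frac D4\le q^*H(p)+16\delta n^*H(1/m)+3n^*R^{-25}\log_2R.$$
By (3), the middle term is $\lesssim KD\delta\log(R)/(pm)\le D/C_1$. We fix $C_1$ so that this term is at most $D/16$. The last term is at most $1\le D/16$. Thus $q^*\ge D/(8H(p))$, and the claim follows from $H(p)\lesssim p\log R$.

Combining Claims 2 and 3 with (3),
$$L\gtrsim\frac{D}{pm\log^2R}\gtrsim\frac{D}{K\delta\log^3T}.\qquad\square$$
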